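# A Sharp Robust von Neumann Minimax Theorem: The Exact Worst-Case Gap for Matrix Games under Convex Payoff Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust von Neumann minimax theorem of Jeyakumar, Li and Lee equates the robust and optimistic values of a bilinear zero-sum game with compact payoff uncertainty, under a concave-like condition. We prove two sharp quantitative versions of it. First, if the condition holds only up to an error $\varepsilon$, the two values differ by at most $\kappa_{d+1}\varepsilon$, where $d$ is the dimension of the minimizer's strategy set. The explicit constant $\kappa_{d+1}\approx\log_2(d+1)$ is best possible. Second, for $n\times m$ matrix games with any compact convex uncertainty set, we drop the condition and determine the supremum of the gap over all nominal matrices. It equals the lack of concavity of the worst-case perturbation along mixtures of at most $n$ columns. We deduce closed forms for induced, entrywise and Schatten norm balls and for rank-1 and budgeted uncertainty. We also obtain a robust Gordan theorem, with optimal residual, for convex uncertainty with coupled columns.

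**Key words.** Robust minimax theorem, minimax gap, payoff uncertainty, approximate concavity, theorems of the alternative.

## 1 Introduction

By von Neumann's minimax theorem [18], every $n\times m$ matrix $M$ satisfies

$$\min_{x\in S^n}\max_{y\in S^m}x^TMy=\max_{y\in S^m}\min_{x\in S^n}x^TMy,$$

where $S^n$ is the probability simplex in $\mathbb R^n$.

Robust optimization offers a way to treat games whose payoffs are known only to lie in a given set [1, 3]. Let Player I minimize over a closed convex set $A\subseteq\mathbb R^n$, and let Player II maximize over a compact convex set $B\subseteq\mathbb R^m$. Write the payoff matrix as $M_0+M(u)$, where $M_0$ is the nominal matrix and $M(u)$ depends continuously on a parameter $u$ in a compact set $\mathcal U$. Allowing also a linear term $a\in\mathbb R^n$, the *robust value* of Player I and the *optimistic value* of Player II are

$$V(M_0,a)=\inf_{x\in A}\max_{y\in B}\max_{u\in\mathcal U}x^T\big((M_0+M(u))y+a\big),\tag{1.1}$$

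$$W(M_0,a)=\max_{u\in\mathcal U}\max_{y\in B}\inf_{x\in A}x^T\big((M_0+M(u))y+a\big).\tag{1.2}$$

Always $W\le V$. Jeyakumar, Li and Lee [14] proved that $V=W$ when the payoff is jointly concave-like in $(y,u)$, and that this condition is necessary for equality to hold for all $a$. They verified it for four classes of uncertainty sets. Their theorem gives no information on the size of the gap $V-W$ when the condition fails.

Later work includes characterizations of robust duality under linear perturbations by Dinh, Goberna, López and Volle [10], and conditions under which static and adjustable robust solutions agree [16]. The closest quantitative results known to us are those of Bertsimas, Goyal and Lu [4] and of Bertsimas, Na, Stellato and Wang [5]. The former give a tight bound on the ratio of static and adjustable values in packing problems, through the non-convexity of a transform of the set of constraint matrices. The latter bound such ratios by shrinkage factors between coupled and constraint-wise sets. To our knowledge, the largest gap that a given set of perturbations can cause, as the nominal matrix varies, has not been determined.

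The aim of this paper is to measure the gap. Our first result (Theorems 2.1 and 2.3) shows that an error $\varepsilon$ in the concave-like condition costs at most $\kappa_{d+1}\varepsilon$, where $d=\dim A$ and

$$\kappa_s=\lceil\log_2s\rceil+1-\frac{2^{\lceil\log_2s\rceil}}{s}.\tag{1.3}$$

This constant is optimal, and the case $\varepsilon=0$ is the theorem of [14].

Our main result (Theorem 2.2) requires no joint condition on $(y,u)$. Put $h(x,y)=\max_{u\in\mathcal U}x^TM(u)y$. If $A=S^n$, $B=S^m$ and the matrices $M(u)$ form a convex set, it reads

$$\sup_{M_0}\big(V(M_0,0)-W(M_0,0)\big)=\max_{\substack{x\in S^n,\ y\in S^m\\|\operatorname{supp}y|\le n}}\Big\{\sum_{j=1}^my_jh(x,e_j)-h(x,y)\Big\}.\tag{1.4}$$

This is an identity for each individual uncertainty set, and its right side involves no nominal game. A corresponding identity holds for every closed convex $A$, provided that the payoff is concave-like in $u$ alone and that $B$ is a simplex or has smaller dimension than the span of $A$. Examples show that neither proviso can be deleted. Outside these cases we obtain bounds only.

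In Section 3 we evaluate (1.4). It vanishes for the four classes of [14], while for a Frobenius or spectral ball of radius $\rho$ it equals $\rho(1-1/\sqrt{\min\{m,n\}})$. We also extend the robust Gordan theorem of [14] from column-wise uncertainty to all compact convex uncertainty sets, with the best possible residual.

Several of our tools have antecedents. Bounding duality gaps by a lack of convexity goes back to Aubin and Ekeland [2], and the refinement to a fixed number of points appears in Bi and Tang [7]. Optimal mixtures with $d+1$ atoms are due to Bohnenblust, Karlin and Shapley [8]. The numbers (1.3) are the best constants in the Hyers–Ulam theorem [13], found by Dilworth, Howard and Roberts [9], whose ideas we adapt in Lemma 2.1 and Theorem 2.3. The upper bound in Theorem 2.2 interpolates best responses as Kakutani does in [15], and the lower bound is in the spirit of Mills's marginal value theorem [17].

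## 2 A Sharp Robust Minimax Theorem

In this section we prove the approximate robust minimax theorem and the formula for the worst-case gap. We then use the second result to show that the first is optimal.

We first fix notation. The vectors $e_j$ are the unit vectors, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. We write co, aff, ri and ext for the convex hull, affine hull, relative interior and set of extreme points. Throughout, $A\ne\{0\}$ is nonempty, closed and convex, $B$ is nonempty, compact and convex, $\mathcal U\subseteq\mathbb R^q$ is nonempty and compact, and $M:\mathcal U\to\mathbb R^{n\times m}$ is continuous. Put

$$X=\operatorname{span}A,\qquad r=\dim X,\qquad d=\dim A.$$

The *gap* is $G=V-W\in[0,\infty]$, with $G=0$ when $V=W=-\infty$. The *worst-case gap* is

$$\Gamma=\sup\{G(M_0,a):M_0\in\mathbb R^{n\times m},\ a\in\mathbb R^n\}.$$

We use two classical facts. The first is the minimax theorem in the following form [11]: for a nonempty compact convex $C\subseteq\mathbb R^n$,

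$$\inf_{x\in A}\max_{z\in C}x^Tz=\max_{z\in C}\inf_{x\in A}x^Tz.\tag{2.1}$$

The second is Kakutani's theorem [15]: a set-valued map of a nonempty compact convex subset of $\mathbb R^n$ into itself, with closed graph and nonempty convex values, has a fixed point.

For $\varepsilon\ge0$, call a set $Z\subseteq\mathbb R^n$ *$\varepsilon$-concave-like* if for all $z_1,z_2\in Z$ and $\lambda\in[0,1]$ there is $z\in Z$ with

$$x^Tz\ge\lambda x^Tz_1+(1-\lambda)x^Tz_2-\varepsilon\qquad\text{for all }x\in A.\tag{2.2}$$

This property is invariant under translations of $Z$, and convex sets have it with $\varepsilon=0$. Let

$$K(y)=\{M(u)y:u\in\mathcal U\},\qquad K=\bigcup_{y\in B}K(y).$$

The hypothesis of [14] says that $K$ is $0$-concave-like.

**Lemma 2.1.** *If $Z\subseteq\mathbb R^n$ is nonempty, compact and $\varepsilon$-concave-like, then*

$$\inf_{x\in A}\max_{z\in Z}x^Tz\le\max_{z\in Z}\inf_{x\in A}x^Tz+\kappa_{d+1}\varepsilon.$$

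*Proof.* Let $v$ be the left side, which we may assume finite. By (2.1) with $C=\operatorname{co}Z$, there are $z_1,\dots,z_s\in Z$ and $\lambda\in S^s$ with $\sum_i\lambda_ix^Tz_i\ge v$ on $A$. Take $s$ minimal.

Suppose $s>d+1$. The conditions $\sum_i\mu_i=0$ and $\sum_i\mu_iz_i\perp A-A$ amount to $d+1$ linear equations, so they have a solution $\mu\ne0$. The function $x^T\sum_i\mu_iz_i$ is constant on $A$, and after changing the sign of $\mu$ we may assume it nonnegative. Moving $\lambda$ in the direction $\mu$ until a coordinate vanishes contradicts minimality. So $s\le d+1$, and by adding zero weights we may take $s=d+1$. If $s=1$ we are done.

Otherwise let $\tau=\lceil\log_2s\rceil$. Take a full binary tree with $2^\tau-s$ leaves at depth $\tau-1$ and $2s-2^\tau$ leaves at depth $\tau$. Its mean leaf depth is $\kappa_s$. Place the $z_i$ at the leaves, with the larger weights at the smaller depth. Their depths $l_i$ then satisfy $\sum_i\lambda_il_i\le\kappa_s$.

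Let $w_\nu$ be the total weight of the leaves below a node $\nu$. Working upwards, use (2.2) to choose, for each inner node $\nu$ with children $\nu',\nu''$, a point $z_\nu\in Z$ such that

$$w_\nu x^Tz_\nu\ge w_{\nu'}x^Tz_{\nu'}+w_{\nu''}x^Tz_{\nu''}-w_\nu\varepsilon\qquad(x\in A).$$

The weights of the inner nodes add up to $\sum_i\lambda_il_i$. Summing these inequalities therefore shows that the point $z$ at the root satisfies $x^Tz\ge v-\kappa_s\varepsilon$ on $A$. □

**Theorem 2.1. (Approximate Robust Minimax Theorem)** *If $K$ is $\varepsilon$-concave-like, then*

$$G(0,a)\le\kappa_{d+1}\varepsilon\qquad\text{for all }a\in\mathbb R^n.$$

*Conversely, if $G(0,a)\le\varepsilon$ for all $a$, then $K$ is $\varepsilon$-concave-like.*

*Proof.* For the first claim, apply Lemma 2.1 to $K+a$. For the second, let $z_1,z_2\in K$ and $\lambda\in[0,1]$, and take $a=-\lambda z_1-(1-\lambda)z_2$. Then $V(0,a)\ge0$, so $W(0,a)\ge-\varepsilon$. A point of $K$ attaining $W(0,a)$ satisfies (2.2). □

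With $\varepsilon=0$ we recover both the robust minimax theorem and the characterization theorem of [14].

We now let the nominal matrix vary. Recall that $h(x,y)=\max_ux^TM(u)y$, and define

$$\delta=\sup\Big\{\sum_{i=1}^r\lambda_ih(x,y_i)-h\Big(x,\sum_{i=1}^r\lambda_iy_i\Big):x\in A,\ \lambda\in S^r,\ y_1,\dots,y_r\in\operatorname{ext}B\Big\}.\tag{2.3}$$

Then $\delta\in[0,\infty]$. Note that only $r$ points are mixed. When $0\in\operatorname{aff}A$ we have $r=d$, which is one fewer than the reduction in Lemma 2.1 provides. A fixed point argument saves this last point.

**Theorem 2.2. (Exact Worst-Case Gap)**

(i) *If $K(y)$ is $\sigma$-concave-like for every $y\in B$, then $\Gamma\le\delta+\kappa_{d+1}\sigma$.*

(ii) *If $B$ is a simplex or $\dim B<r$, then*

$$\Gamma\ge\sup\{G(M_0,a):V(M_0,a)\ge0\}\ge\delta.$$

*In particular, if every $K(y)$ is $0$-concave-like, and $B$ is a simplex or $\dim B<r$, then $\Gamma=\delta$.*

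*Proof.* (i) Fix $M_0$ and $a$, and abbreviate $V=V(M_0,a)$ and $W=W(M_0,a)$. We may assume that $V>-\infty$ and $\delta<\infty$. For $x\in X$ and $y\in B$ put

$$f(x,y)=x^T(M_0y+a)+h(x,y),\qquad F(x)=\max_{y\in B}f(x,y),$$

so that $V=\inf_AF$. The function $f$ is continuous, convex in each variable separately, and positively homogeneous in $x$. In particular, the maximum defining $F(x)$ is attained at an extreme point of $B$. With $L=\max_{y,u}\|(M_0+M(u))y+a\|$, the functions $f(\cdot,y)$ and $F$ are $L$-Lipschitz and vanish at $0$.

*Step 1: a continuous approximate best response.* Let $\eta>0$. Triangulate the unit sphere of $X$ by simplices of diameter at most $\eta$, for instance by radially projecting a fine triangulation of the boundary of a cross-polytope. Let $v_i$ be the vertices and $\varphi_i$ the barycentric coordinate functions. These are continuous, nonnegative and sum to one, and $\varphi_i(w)>0$ implies $\|w-v_i\|\le\eta$. As the sphere has dimension $r-1$, at most $r$ of them are nonzero at any point.

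Choose $y_i\in\operatorname{ext}B$ with $f(v_i,y_i)=F(v_i)$, and put $\theta(x)=\min\{1,\|x\|/\eta\}$. Define a continuous map $g:X\to B$ by $g(0)=y_1$ and

$$g(x)=\theta(x)\sum_i\varphi_i(x/\|x\|)\,y_i+(1-\theta(x))y_1\qquad(x\ne0).$$

Let $x\in A$ with $\|x\|\ge\eta$. If $\varphi_i(x/\|x\|)>0$, then homogeneity and the Lipschitz bounds give $f(x,y_i)\ge F(x)-2L\eta\|x\|$. Since $f-h$ is affine in $y$, (2.3) yields

$$f(x,g(x))\ge\sum_i\varphi_i(x/\|x\|)f(x,y_i)-\delta\ge F(x)-2L\eta\|x\|-\delta.$$

If instead $\|x\|<\eta$, then $f(x,g(x))\ge-L\eta\ge F(x)-2L\eta$. Hence

$$f(x,g(x))\ge V-\delta-2L\eta\max\{1,\|x\|\}\qquad(x\in A).\tag{2.4}$$

*Step 2: a fixed point.* Let $R\ge1$ be so large that $A_R=\{x\in A:\|x\|\le R\}$ is nonempty, and take $\eta=R^{-2}$. The map

$$x\mapsto\operatorname*{argmin}_{x'\in A_R}f(x',g(x))$$

on $A_R$ has closed graph and nonempty convex values, so it has a fixed point $x^R$. Put $y^R=g(x^R)$. By (2.4),

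$$f(x,y^R)\ge f(x^R,y^R)\ge V-\delta-2L/R\qquad(x\in A_R).$$

A cluster point $\bar y\in B$ of $y^R$, as $R\to\infty$, therefore satisfies $\inf_{x\in A}f(x,\bar y)\ge V-\delta$.

*Step 3: a single scenario.* Lemma 2.1, applied to $K(\bar y)+M_0\bar y+a$, gives $\inf_{x\in A}f(x,\bar y)\le W+\kappa_{d+1}\sigma$. This proves (i).

(ii) Fix $\bar x\in(\operatorname{ri}A)\setminus\{0\}$, $\lambda\in S^r$ and $y_1,\dots,y_r\in\operatorname{ext}B$. Choose $u_i\in\mathcal U$ with $\bar x^TM(u_i)y_i=h(\bar x,y_i)$, and put

$$\bar y=\sum_i\lambda_iy_i,\qquad\bar z=\sum_i\lambda_iM(u_i)y_i.$$

We construct nominal games in which Player II, moving first, must play close to $\bar y$.

If $0\notin\operatorname{aff}A$, choose $c\in\mathbb R^n$ with $c^Tx=1$ on $A$. Then $X\cap c^\perp$ is the subspace parallel to $\operatorname{aff}A$. If $0\in\operatorname{aff}A$, then $\operatorname{aff}A=X$, and we put $c=\bar x/\|\bar x\|^2$. In both cases $c^T\bar x=1$, and $\bar x+\xi\in A$ for all sufficiently small $\xi\in X\cap c^\perp$.

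If $B$ is a simplex, let $P$ be its face $\operatorname{co}\{y_1,\dots,y_r\}$. Otherwise let $P=B$. In both cases $\dim P\le r-1$, and there is $b\in\mathbb R^m$ such that $b^T(y-\bar y)\le0$ on $B$, with equality exactly on $P$.

The space $X\cap\bar x^\perp$ has dimension $r-1$. So there is an $n\times m$ matrix $N$, with range in this space, that is injective on the subspace parallel to $\operatorname{aff}P$. The continuous function

$$\psi(y)=\|N(y-\bar y)\|^2-b^T(y-\bar y)$$

is then nonnegative on $B$ and vanishes there only at $\bar y$. For $t>0$ set

$$N_t=t^2N+t\,cb^T,\qquad a_t=-N_t\bar y-\bar z.$$

Since $\sum_i\lambda_i\big((N_t+M(u_i))y_i+a_t\big)=0$, we have $V(N_t,a_t)\ge0$.

To bound $W(N_t,a_t)$, let $(y,u)\in B\times\mathcal U$. Put $w=N(y-\bar y)$ and

$$x=\bar x-t^{-1}\big(w-(c^Tw)\bar x\big).$$

The vector $w-(c^Tw)\bar x$ lies in $X\cap c^\perp$ and is bounded uniformly in $y$. Thus $x\in A$ for all large $t$, uniformly in $y$. Moreover $c^Tx=1$ and $x^Tw=-\|w\|^2/t$, so $x^TN_t(y-\bar y)=-t\psi(y)$. Consequently

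$$\begin{aligned}x^T\big((N_t+M(u))y+a_t\big)&=x^T(M(u)y-\bar z)-t\psi(y)\\&\le h(\bar x,y)-\bar x^T\bar z-t\psi(y)+C/t,\end{aligned}$$

with $C$ independent of $y$, $u$ and $t$.

By compactness and the properties of $\psi$, the maximum of $h(\bar x,y)-t\psi(y)$ over $B$ tends to $h(\bar x,\bar y)$ as $t\to\infty$. Hence

$$\liminf_{t\to\infty}G(N_t,a_t)\ge\bar x^T\bar z-h(\bar x,\bar y)=\sum_i\lambda_ih(\bar x,y_i)-h(\bar x,\bar y).$$

As $(\operatorname{ri}A)\setminus\{0\}$ is dense in $A$ and $h$ is continuous, (ii) follows. □

The matrices $N_t$ are large. After rescaling, this just means that the uncertainty is small relative to the nominal payoffs.

For the next corollary and in Section 3, $\mathcal U$ is a set of matrices and $M(\Delta)=\Delta$, so that $h(x,y)=\max_{\Delta\in\mathcal U}x^T\Delta y$. We write $k=\min\{m,n\}$.

**Corollary 2.1. (Matrix Games)** *Let $A=S^n$ and $B=S^m$, and let $\mathcal U\subseteq\mathbb R^{n\times m}$ be compact. Suppose that $K(y)-\mathbb R^n_+$ is convex for every $y\in S^m$, as is the case when $\mathcal U$ is convex. Then (1.4) holds, and both sides equal $\Gamma$. The robust minimax equality holds for every nominal matrix if and only if*

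$$(\forall x\in S^n)\ (\forall J\subseteq\{1,\dots,m\},\ |J|=k)\ (\exists\Delta\in\mathcal U)\ (\forall j\in J)\quad x^T\Delta e_j=h(x,e_j).\tag{2.5}$$

*If $\mathcal U$ is convex, then also*

$$\Gamma=\max_{x\in S^n}\ \max_{|J|=k}\ \min_{\Delta\in\mathcal U}\ \max_{j\in J}\ \big(h(x,e_j)-x^T\Delta e_j\big).\tag{2.6}$$

*Proof.* Here $r=n$, and each $K(y)$ is $0$-concave-like. The data $(M_0,a)$ and $(M_0+ae^T,0)$ define the same game. So Theorem 2.2 gives (1.4).

For $y$ supported in $J$, the expression in braces in (1.4) equals

$$\min_{\Delta\in\mathcal U}\sum_{j\in J}y_j\big(h(x,e_j)-x^T\Delta e_j\big),$$

and all terms of this sum are nonnegative. Thus (2.5) implies $\Gamma=0$, and taking $y$ uniform on $J$ gives the converse. For convex $\mathcal U$, exchanging the maximum over $y$ with the minimum over $\Delta$ gives (2.6). □

Condition (2.5) is akin to the simultaneous solvability property that Grand-Clément, Si and Wang [12] found for robust Markov decision processes. Here, however, only $k$ columns at a time need a common maximizer.

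For an arbitrary $B$, an exact formula remains available if side constraints on Player II count as part of the nominal data.

**Corollary 2.2.** *Suppose that every $K(y)$ is $0$-concave-like. Let $\Gamma(B')$ be the worst-case gap when Player II is restricted to a nonempty compact convex set $B'\subseteq B$. Then $\sup_{B'}\Gamma(B')$ equals the supremum in (2.3) taken over all $y_1,\dots,y_r\in B$.*

*Proof.* The upper bound is Theorem 2.2(i) applied to $B'$. For the lower bound take $B'=\operatorname{co}\{y_1,\dots,y_r\}$, whose dimension is less than $r$. The proof of Theorem 2.2(ii) applies with $P=B'$, and in this case it does not use that the $y_i$ are extreme. □

The next two examples show that each hypothesis for $\Gamma=\delta$ is needed.

**Example 2.1.** Let $A=B=S^2$ and $\mathcal U=\{\operatorname{diag}(u,1-u):0\le u\le1\}$. Then $h(x,y)=\max\{x_1y_1,x_2y_2\}$, and (1.4) gives

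$$\Gamma=\max_{x,y}\min\{x_1y_1,x_2y_2\}=\tfrac14.$$

This is attained at $M_0=0$, where $V=\frac12$ and $W=\max_uu(1-u)=\frac14$. If only $u\in\{0,1\}$ is allowed, then $h$, $\delta$ and $V$ are unchanged, but $W=0$. For this nonconvex set, $\Gamma\ge\frac12>\delta$.

**Example 2.2.** Let $A=S^2$, let $B=\mathcal U$ be the unit disc in $\mathbb R^2$, and let $M(u)=eu^T$. Then $\dim B=r=2$, $h(x,y)=\|y\|$ and $\delta=1$.

Given $M_0$ and $a$, let $v=\max_{y\in B}\min_i(M_0y+a)_i$ be the value of the nominal game. Clearly $V\le v+1$. There is $w\ne0$ with $M_0w\ge0$: take $w=M_0^{-1}e$ if $M_0$ is invertible, and a kernel vector otherwise. Moving along $w$ shows that $v$ is attained at some $y$ with $\|y\|=1$. Taking $u=y$ gives $W\ge v+1$. Hence $\Gamma=0<\delta$.

We close the section by returning to the constant of Theorem 2.1.

**Theorem 2.3. (Optimality of the Constant)** *For every $d\ge1$, the constant $\kappa_{d+1}$ in Theorem 2.1 cannot be decreased, even for $A=B=S^{d+1}$ and a polytope of payoff matrices.*

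*Proof.* Let $n=d+1$, and fix an integer $T\ge n\kappa_n$. Put

$$\mathcal L=\Big\{l\in\{0,1,\dots,T\}^n:\sum_{i:\,l_i<T}2^{-l_i}\le1\Big\},\qquad\mathcal U=\{-e\,l^T:l\in\operatorname{co}\mathcal L\}.$$

Then $h(x,y)=-\min_{l\in\mathcal L}l^Ty$ on $S^n\times S^n$.

Given $l',l''\in\mathcal L$, define $l_i=\min\{T,1+l_i',1+l_i''\}$. Then $\sum_{l_i<T}2^{-l_i}\le\frac12+\frac12$, so $l\in\mathcal L$. For $y',y''\in S^n$, $\lambda\in[0,1]$ and $y=\lambda y'+(1-\lambda)y''$, we have

$$l^Ty\le1+\lambda\,l'^Ty'+(1-\lambda)\,l''^Ty''.$$

A linear function attains its minimum over $\operatorname{co}\mathcal L$ on $\mathcal L$, and $M_0y$ is linear in $y$. It follows that, for every $M_0$, the set $\{(M_0+\Delta)y:\Delta\in\mathcal U,\ y\in S^n\}$ is $1$-concave-like. It therefore suffices to show that $\Gamma\ge\kappa_n$.

The vector with $0$ in position $j$ and $T$ elsewhere lies in $\mathcal L$, so $h(x,e_j)=0$. We claim that $\frac1n\sum_il_i\ge\kappa_n$ for all $l\in\mathcal L$. This is clear if some $l_i=T$. Otherwise let $\tau=\lceil\log_2n\rceil$. Since $2^j\ge1+j$ for every integer $j$,

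$$2^\tau\ge\sum_i2^{\tau-l_i}\ge n(1+\tau)-\sum_il_i,$$

which is the claim. Thus $h(x,e/n)\le-\kappa_n$, and (1.4) gives $\Gamma\ge\kappa_n$. □

## 3 Classes of Sharp Robust Minimax Theorems

In this section we compute the worst-case gap for standard uncertainty sets. Except in Section 3.5, $A=S^n$ and $B=S^m$. We keep $k=\min\{m,n\}$, let $\rho>0$, and denote by $p^*$ the exponent conjugate to $p\in[1,\infty]$.

### 3.1 Matrix Norm Uncertainty

We begin with norm balls. Let $\|\Delta\|_{p\to s}=\max_{\|y\|_p\le1}\|\Delta y\|_s$.

**Theorem 3.1. (Exact Gap I)** *Let $p,s\in[1,\infty]$, and let $\mathcal U$ be the ball of radius $\rho$ about $0$ in a matrix norm. Then*

(a) *$\Gamma=\rho(1-k^{1/p-1})$ for the induced norm $\|\cdot\|_{p\to s}$;*

(b) *$\Gamma=\rho(1-k^{-1/p})$ for the entrywise $\ell_p$-norm;*

(c) *$\Gamma=\rho(1-k^{-1/2})$ for every Schatten norm.*

*Proof.* Suppose that $h(x,y)=\rho\|x\|_\alpha\|y\|_\beta$ with $\alpha,\beta\in[1,\infty]$. The expression in braces in (1.4) is then $\rho\|x\|_\alpha(1-\|y\|_\beta)$. The maximum of $\|x\|_\alpha$ on $S^n$ is $1$. By Hölder's inequality, the minimum of $\|y\|_\beta$ over probability vectors with at most $k$ nonzero entries is $k^{1/\beta-1}$. Hence

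$$\Gamma=\rho(1-k^{1/\beta-1}).\tag{3.1}$$

In case (a), $K(y)$ is the $\ell_s$-ball of radius $\rho\|y\|_p$, each of its points being reached by a matrix of rank at most one. So $(\alpha,\beta)=(s^*,p)$. In cases (b) and (c), $h(x,y)$ is $\rho$ times the dual norm of $xy^T$. This gives $(\alpha,\beta)=(p^*,p^*)$ and $(2,2)$, respectively. □

Theorem 3.1 of [14] is case (a) with $p=s=1$. For $k\ge2$, an induced $p\to s$ norm gives equality for all nominal matrices exactly when $p=1$.

### 3.2 Rank-1 Uncertainty

The next sets need not be convex, but Corollary 2.1 still applies.

**Theorem 3.2. (Exact Gap II)** *Let $p,s\in[1,\infty]$ and $\mathcal U=\{\rho vw^T:\|v\|_s\le1,\ \|w\|_p\le1\}$. Then $\Gamma=\rho(1-k^{-1/p})$.*

*Proof.* The set $K(y)$ is the $\ell_s$-ball of radius $\rho\|y\|_{p^*}$. It is convex, and $h(x,y)=\rho\|x\|_{s^*}\|y\|_{p^*}$. Now apply (3.1). □

Theorem 3.2 of [14] is the case $p=s=\infty$.

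### 3.3 Budgeted Uncertainty

We next impose a budget in the sense of Bertsimas and Sim [6], shared by all entries of the matrix.

**Theorem 3.3. (Exact Gap III)** *Let $\beta$ be a positive integer, and let*

$$\mathcal U=\Big\{\Delta:\max_{i,j}|\Delta_{ij}|\le\rho,\ \sum_{i,j}|\Delta_{ij}|\le\beta\rho\Big\}.$$

*Then*

$$\Gamma=\rho\max\Big\{0,\ 1-\frac{\max\{\beta,n\}}{nk}\Big\}.$$

*Proof.* Here $h(x,y)$ is $\rho$ times the sum of the $\min\{\beta,nm\}$ largest entries of $xy^T$. It is convex in $y$ and invariant under permutations of the coordinates of $x$ or of $y$. So in (1.4) we may take $y$ uniform on $k$ coordinates, and $x_1\ge\dots\ge x_n$.

On this part of $S^n$, the function $h(x,e_1)-h(x,y)$ is linear in $x$. It is therefore maximized at a vertex, that is, at a vector uniform on the first $l$ coordinates for some $l\le n$. Its value there is

$$\rho\big(\min\{1,\beta/l\}-\min\{1,\beta/(lk)\}\big).$$

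This is nondecreasing in $l$ for $l\le\beta$ and nonincreasing for $l\ge\beta$. Taking $l=\min\{\beta,n\}$ gives the formula. □

Thus, when $m>n\ge2$, equality holds for all nominal matrices exactly when $\beta\ge n^2$, although the columns remain coupled until $\beta=nm$.

### 3.4 Coupled Affine Parameter Uncertainty

In the column-wise model of [14], each parameter affects one column. We now let a parameter affect all of them.

**Theorem 3.4. (Exact Gap IV)** *Let $n\ge2$ and $\mathcal U=\{\sum_{l=1}^qu_lM_l:\|u\|_\infty\le1\}$. Then*

$$\Gamma=\max_{\substack{x\in S^n,\ y\in S^m\\|\operatorname{supp}y|\le n}}\ \sum_{l=1}^q\Big(\sum_{j=1}^my_j|x^TM_le_j|-|x^TM_ly|\Big).$$

*Moreover, $\Gamma=0$ if and only if each of $M_1,\dots,M_q$ is entrywise nonnegative, entrywise nonpositive, or of the form $vw^T$ with $w\ge0$.*

*Proof.* The formula is (1.4) with $h(x,y)=\sum_l|x^TM_ly|$. Each summand is nonnegative. If $M_l^Tx$ has a positive and a negative coordinate, the $l$th summand is positive for $y$ uniform on these two coordinates. Otherwise it vanishes for all $y$. Hence $\Gamma=0$ exactly when each convex set $Q_l=M_l^TS^n$ lies in $\mathbb R^m_+\cup(-\mathbb R^m_+)$. Matrices of the three stated types have this property.

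Conversely, suppose that $Q_l$ lies in this union. The rows of $M_l$ belong to $Q_l$, so if $Q_l$ lies in one of the two orthants, then $M_l$ is nonnegative or nonpositive.

Otherwise $Q_l$ contains nonzero vectors $w\ge0$ and $w'\le0$. The segment between any such pair is connected and is covered by the two closed orthants, so it contains $0$. All nonpositive points of $Q_l$ are therefore multiples of $w$, and all nonnegative points are multiples of $w'$, hence of $w$. Thus $M_l=vw^T$ for some $v$. □

**Remark 3.1.** The remaining two classes of [14] also have $\delta=\sigma=0$. For column-wise affine uncertainty, the set of matrices is a product of convex sets of columns, so $K(y)$ is convex and $h(x,\cdot)$ is linear on $S^m$. For continuous isotone uncertainty, the parameter set is compact and closed under coordinatewise maxima, so it has a greatest element $u^*$. Then $M(u^*)y$ is the greatest element of $K(y)$, and $h(x,y)=x^TM(u^*)y$.

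### 3.5 Uncertain Linear Inequality Systems

Finally, we apply Theorem 2.2 to a strategy set with $0$ in its interior. Here the fixed point argument reduces the number of columns involved from $n+1$ to $n$.

**Corollary 3.1. (Sharp Robust Gordan Theorem)** *Let $\mathcal U\subseteq\mathbb R^{n\times m}$ be nonempty, compact and convex, and let*

$$\gamma=\max\Big\{\sum_jy_jh(x,e_j)-h(x,y):\|x\|\le1,\ y\in S^m,\ |\operatorname{supp}y|\le n\Big\}.$$

*For every $M_0$, at least one of the following statements holds:*

(i) *there is $x\in\mathbb R^n$ with $x^T(M_0+\Delta)e_j<0$ for all $j$ and all $\Delta\in\mathcal U$;*

(ii) *there are $\Delta\in\mathcal U$ and $y\in S^m$ with $\|(M_0+\Delta)y\|\le\gamma$.*

*No smaller number than $\gamma$ has this property. In particular, the exact alternative between* (i) *and the solvability of $(M_0+\Delta)y=0$ in $\mathcal U\times S^m$ holds for every $M_0$ if and only if (2.5) holds with $x$ ranging over $\mathbb R^n$.*

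*Proof.* Let $A$ be the Euclidean unit ball and $B=S^m$. Then $r=n$ and $\delta=\gamma$, and the term $a$ can again be absorbed into $M_0$. We have

$$V(M_0,0)\le0,\qquad W(M_0,0)=-\min_{\Delta\in\mathcal U,\ y\in S^m}\|(M_0+\Delta)y\|.$$

By compactness of $\mathcal U$, statement (i) fails exactly when $V(M_0,0)=0$. In that case Theorem 2.2(i) gives statement (ii). Theorem 2.2(ii) provides matrices with $V=0$ and $-W$ arbitrarily close to $\gamma$, so $\gamma$ is optimal.

For the last claim, note that (i) is incompatible with $(M_0+\Delta)y=0$. So the exact alternative holds for all $M_0$ if and only if $\gamma=0$. By homogeneity and the argument of Corollary 2.1, this is equivalent to (2.5) for all $x\in\mathbb R^n$. □

Column-wise convex uncertainty satisfies this condition, so Corollary 3.1 contains the robust Gordan theorem of [14].
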